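\documentclass[a4paper,10pt]{elsarticle}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{exam}[thm]{Example}

\newcommand{\FN}{\widetilde{SN}}
\newcommand{\CN}{\overline{SN}}
\newcommand{\Proof}{\noindent{\bf\slshape Proof}\ }
\newcommand{\End}{\ $\blacksquare$\medskip}

\begin{document}
\begin{frontmatter}

\title{Equivalence and minimal representations of hesitant fuzzy soft $\beta$-covering approximation spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Six inclusion relationships of hesitant fuzzy sets lead to six types of hesitant fuzzy soft $\beta$-covering approximation spaces. Lu gave a sufficient condition for two such spaces to have the same approximations of object sets. This article extends that theorem to a classification. We give necessary and sufficient conditions for equal approximations, both of object sets and of hesitant fuzzy sets, and determine which approximation operators on object sets occur in each type. We then find how many parameters are needed to reproduce these operators on $N$ objects: exactly $N$ for three types, $\Theta(N)$ for two, and $(1+o(1))\sqrt N$ for the mean value type. For the approximations of hesitant fuzzy sets the answer is $\Theta(2^N)$ for four types, and no bound exists for the other two. Finally, deciding whether a proper subset of the parameters preserves the approximations of object sets takes polynomial time for three types and is NP-complete for the other three.
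\end{abstract}
\end{frontmatter}

\section{Introduction}

Rough set theory, founded by Pawlak \cite{Pawlak}, describes a set through a lower and an upper approximation. The equivalence relation of the original model has since been replaced by binary relations \cite{Yao}, coverings \cite{ZW}, fuzzy $\beta$-coverings \cite{Ma} and other structures.

Different coverings may generate the same approximations. It is therefore a basic problem to recognize when this happens and to replace a covering by a small equivalent one. Zhu and Wang \cite{ZW} treated this problem for classical coverings by deleting reducible elements. Their approach was developed for fuzzy $\beta$-coverings by Yang and Hu \cite{YH}, for fuzzy soft $\beta$-coverings by Zhang et al.\ \cite{ZZA}, and for $L$-fuzzy $\beta$-coverings by Li et al.\ \cite{LYQ}.

In a hesitant fuzzy set \cite{Torra}, an object has several membership degrees. Zhou and Li \cite{ZL} built rough set models on hesitant fuzzy $\beta$-coverings and compared the operators of two coverings, and Fu et al.\ \cite{FQYH} gave further models. Lu and Xu et al.\ \cite{LX} distinguished six inclusion relationships $\subset_p,\subset_a,\subset_m,\subset_s,\subset_t,\subset_n$. From each of them, Lu \cite{Lu} constructed a type of hesitant fuzzy soft $\beta$-covering approximation space, with one pair of approximation operators on object sets and another on hesitant fuzzy sets. The concluding result of that work \cite[Theorem 4.18]{Lu} states that two parameter sets with the same hesitant soft $\beta$-neighborhoods give the same approximations of object sets.

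That theorem does not cover the approximations of hesitant fuzzy sets. It also leaves open what the classes of equivalent spaces are, how small a representative of a class can be, and whether a smaller equivalent parameter set can be found efficiently. We answer these questions for all six types, on a finite universe and for every fixed $\beta$ with values in $(0,1)$. Theorem \ref{criterion} gives exact criteria for both kinds of equivalence. Table 1 summarizes Theorems \ref{main}, \ref{hsize} and \ref{complexity}.

\begin{center}\small
\begin{tabular}{l|c|c|c|c}
\multicolumn{5}{c}{Table 1. Results for a universe of $N\geqslant2$ objects.}\\
\hline
Type & $p,a,n$ & $m$ & $s$ & $t$\\
\hline
Equivalence classes & preorders & all relations & all relations & reflexive relations\\
Parameters needed (object sets) & $N$ & $(1+o(1))\sqrt N$ & $\Theta(N)$ & $\Theta(N)$\\
Parameters needed (hesitant sets) & $\Theta(2^N)$ & $\Theta(2^N)$ & unbounded & unbounded\\
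Testing for an equivalent proper subset & polynomial & NP-complete & NP-complete & NP-complete\\
\hline
\end{tabular}
\end{center}

The bare converse of Lu's theorem is a standard fact about relations \cite{Yao}, and the statements on object sets for the types $p,a,n$ reduce to facts about classical coverings. We include them for completeness. The new results concern the types $m,s,t$ and the approximations of hesitant fuzzy sets.

Section 2 collects the definitions and some tools for counting sign vectors. Section 3 constructs spaces with prescribed neighborhoods and proves lower bounds on their size. Section 4 contains the main theorems, and Section 5 gives the conclusion.

\section{Basic knowledge}

As in \cite{Lu}, the symbols $\sqcap$, $\sqcup$ and $\sqsubseteq$ refer to classical sets, while $\cap$ and $\cup$ are hesitant fuzzy operations. The universe $U$ has $N\geqslant1$ elements, and all parameter sets are finite.

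\subsection{Hesitant fuzzy sets and their inclusion relationships}

Following \cite{Lu,LX}, we count membership degrees with repetition. Thus a \emph{hesitant fuzzy number} $h$ is a nonempty finite multiset of values in $[0,1]$. Its least member, greatest member and length are $h^-$, $h^+$ and $|h|$, and $\mu(h,v)$ is the multiplicity of $v$ in $h$. We write $v^{[j]}$ for $j$ copies of $v$, and $\uplus$ for the sum of multisets. A hesitant fuzzy set assigns a hesitant fuzzy number to each object, and $HF(U)$ is the set of all hesitant fuzzy sets on $U$.

\begin{defn}\cite{Torra,Lu} For a nonempty finite indexed family $(h_i)$, let
\[
\bigcap_ih_i=\Big\{v\in\biguplus_ih_i:v\leqslant\min_ih_i^+\Big\},\qquad
\bigcup_ih_i=\Big\{v\in\biguplus_ih_i:v\geqslant\max_ih_i^-\Big\}.
\]
The complement is $h^c=\{1-v:v\in h\}$. On $HF(U)$ these operations act pointwise.
\end{defn}

Both operations are commutative and associative, and the complement interchanges them. Moreover, $(\bigcap h_i)^\pm=\min h_i^\pm$ and $(\bigcup h_i)^\pm=\max h_i^\pm$.

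\begin{defn}\cite{LX} Let $\beta=\{b_1\geqslant\dots\geqslant b_r\}$ and $h=\{v_1\geqslant\dots\geqslant v_l\}$.

(1) $\beta\subset_ph$ if $\beta^+\leqslant h^+$.

(2) $\beta\subset_ah$ if $\beta^+\leqslant h^+$ and $\beta^-\leqslant h^-$.

(3) $\beta\subset_mh$ if the mean of $\beta$ is at most the mean of $h$.

(4) $\beta\subset_sh$ if $l\leqslant r$ and $b_i\leqslant v_i$ for $i\leqslant l$.

(5) $\beta\subset_th$ if $l>r$ and $b_i\leqslant v_i$ for $i\leqslant r$.

(6) $\beta\subset_nh$ if $\beta^+\leqslant h^-$.
\end{defn}

Throughout, $\beta$ is fixed, has length $r$ and mean $b$, and satisfies
\[
0<\beta^-\leqslant\beta^+<1 .
\]
We also fix $c,c'$ with $\beta^+<c<c'<1$. When the type $\tau\in\{p,a,m,s,t,n\}$ is understood, we say that $h$ \emph{passes} if $\beta\subset_\tau h$, and \emph{fails} otherwise. A multiset of zeros fails in every type. If $h^-\geqslant\beta^+$, then $h$ passes in the types $p,a,m,n$; it passes in type $s$ exactly when $|h|\leqslant r$, and in type $t$ exactly when $|h|>r$.

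\subsection{Approximation spaces}

For $F:A\to HF(U)$ and $x\in U$, put $A_x=\{e\in A:F(e)(x)\text{ passes}\}$. If $A_x$ is empty, the neighborhood of $x$ is undefined in \cite{Lu}, and so are the approximations. We exclude this case in the next definition.

\begin{defn}\cite{Lu} The triple $T=(U,F,A)_\beta$ is a hesitant fuzzy soft $\tau\beta$-covering approximation space, briefly a \emph{$\tau$-space}, if $A_x\neq\emptyset$ and $\bigcup_{e\in A}F(e)(x)$ passes for every $x\in U$.

(1) The hesitant fuzzy soft $\beta$-neighborhood and the hesitant soft $\beta$-neighborhood of $x$ are
\[
\FN_x=\bigcap_{e\in A_x}F(e),\qquad \CN_x=\{y\in U:\FN_x(y)\text{ passes}\}.
\]

(2) The approximations of an object set $X\sqsubseteq U$ are
\[
\CN_-(X)=\{x:\CN_x\sqsubseteq X\},\qquad \CN_+(X)=\{x:\CN_x\sqcap X\neq\emptyset\}.
\]

(3) The approximations of $X\in HF(U)$ are
\[
\FN_-(X)(x)=\bigcap_{y\in U}\big(\FN_x(y)^c\cup X(y)\big),\qquad
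\FN_+(X)(x)=\bigcup_{y\in U}\big(\FN_x(y)\cap X(y)\big).
\]
\end{defn}

In both (2) and (3), the lower approximation of $X$ is the complement of the upper approximation of $X^c$. The \emph{relation} $R_T$ of $T$ is defined by $xR_Ty\Leftrightarrow y\in\CN_x$. The data of a second space $T'$ carry a prime.

\begin{defn} Two spaces over $U$ are \emph{equivalent} if they give the same approximations of all object sets. They are \emph{hesitantly equivalent} if they give the same approximations of all hesitant fuzzy sets.
\end{defn}

\subsection{Sign vectors}

Vectors $v_1,\dots,v_l\in\mathbb R^d$ \emph{realize} $\sigma\in\{-1,1\}^l$ if some $u\in\mathbb R^d$ satisfies $\sigma_j\langle u,v_j\rangle>0$ for all $j$. Call $I\sqsubseteq\{1,\dots,l\}$ \emph{free} if
\[
v_j\notin\operatorname{span}\{v_i:i\in I,\ i>j\}\qquad\text{for all }j=1,\dots,l.
\]
The next proposition is the broken-circuit form of Zaslavsky's theorem \cite{Zas}. We recall its proof.

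\begin{pro}\label{free} The number of realized sign vectors equals the number of free sets. In particular, it is at most $\sum_{j\leqslant d}\binom lj$.
\end{pro}

\Proof We use induction on $l$. Both numbers are $1$ if $l=0$, and both are $0$ if $v_l=0$. Otherwise let $\pi$ be the orthogonal projection onto $v_l^\perp$.

A sign vector realized by $v_1,\dots,v_{l-1}$ is attained on an open convex set of vectors $u$. It has two realized extensions if this set meets $v_l^\perp$, that is, if $\pi v_1,\dots,\pi v_{l-1}$ realize it. Otherwise it has one. The free sets omitting $l$ are the free sets of $v_1,\dots,v_{l-1}$, and those containing $l$ correspond to the free sets of $\pi v_1,\dots,\pi v_{l-1}$. So the two numbers satisfy the same recursion. Finally, a free set indexes linearly independent vectors and has at most $d$ elements.\End

Hoeffding's inequality \cite{Hoe} states that a uniformly random subset $I$ of an $l$-element set satisfies, for $\delta\geqslant0$,
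\begin{equation}\label{hoe}
\Pr(|I|\geqslant l/2+\delta)=\Pr(|I|\leqslant l/2-\delta)\leqslant\exp(-2\delta^2/l).
\end{equation}
That almost $2d$ random vectors in $\mathbb R^d$ usually realize a given sign vector goes back to Wendel \cite{Wen} and Cover \cite{Cov}, and to F\"uredi \cite{Fur} for vertices of the cube. We need the following quantitative form, whose proof uses a counting observation of Odlyzko \cite{Odl}.

\begin{pro}\label{random} Let $l,d,D$ be positive integers with $l\leqslant2(d-2D)$, and let $v_1,\dots,v_l$ be independent and uniform in $\{-1,1\}^d$. The probability that a fixed $\sigma$ is not realized is at most $\exp(-D^2/d)+l2^{-D}$.
\end{pro}

\Proof Since $v_j$ and $-v_j$ have the same distribution, the probability does not depend on $\sigma$. Averaging over $\sigma$ and using Proposition \ref{free}, we see that it equals the probability that an independent uniformly random set $I$ is not free. By \eqref{hoe}, $|I|>d-D$ has probability at most $\exp(-2D^2/l)\leqslant\exp(-D^2/d)$.

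Now fix $I$ with $|I|\leqslant d-D$. A subspace of dimension at most $d-D$ projects injectively onto some $d-D$ coordinates, so it contains at most $2^{d-D}$ vertices of the cube. As $v_j$ is independent of the $v_i$ with $i>j$, each of the $l$ conditions for freeness is violated with probability at most $2^{-D}$.\End

\begin{thm}\label{warren}\cite{War} Let $P_1,\dots,P_l$ be real polynomials of degree at most $D\geqslant1$ in $d\leqslant l$ variables. At most $(4\exp(1)Dl/d)^d$ vectors of $\{-1,1\}^l$ occur as $(\operatorname{sign}P_1(z),\dots,\operatorname{sign}P_l(z))$ with $z\in\mathbb R^d$.
\end{thm}

\section{Hesitant soft $\beta$-neighborhoods and binary relations}

\subsection{Relations of the types $p$, $a$, $n$, $t$ and $s$}

\begin{pro}\label{nec} The following statements hold for a $\tau$-space $T$.

(1) If $\tau\in\{p,a,n\}$, then $xR_Ty$ if and only if $A_x\sqsubseteq A_y$. Hence $R_T$ is a preorder.

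(2) \cite{Lu} If $\tau=t$, then $R_T$ is reflexive.
\end{pro}

\Proof (1) Since $(\bigcap h_i)^\pm=\min h_i^\pm$, an intersection passes in these types exactly when all its factors pass.

(2) An intersection contains, as a submultiset, a factor with the least maximum. In type $t$, adding members to a passing multiset keeps it passing.\End

\begin{pro}\label{real} Let $R$ be a binary relation on $U$.

(1) If $R$ is a preorder and $\tau\in\{p,a,n\}$, then $R$ is the relation of a $\tau$-space with $N$ parameters.

(2) If $R$ is reflexive, then it is the relation of a $t$-space with $N+1$ parameters.

(3) $R$ is the relation of an $s$-space with $N+2$ parameters.
\end{pro}

\Proof (1) Take parameters $e_x$ for $x\in U$. Let $F(e_x)(y)=\{1\}$ if $xRy$, and $\{0\}$ otherwise. Then $A_y=\{e_x:xRy\}$ contains $e_y$, and the union at $y$ consists of ones. As $R$ is a preorder, $A_x\sqsubseteq A_y$ is equivalent to $xRy$.

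(2) Use the same table, but put $F(e_y)(y)=1^{[r+1]}$ and add a parameter $f$ with the constant value $c^{[r+1]}$. Then $A_y=\{f,e_y\}$, and the union at $y$ consists of at least $r+1$ ones. We have $\FN_x(y)=c^{[r+1]}$ if $xRy$, and $\FN_x(y)=\{0\}$ otherwise.

(3) Let $f$ and $f'$ have the constant values $c^{[r]}$ and $\{1\}$. Let $F(e_x)(y)$ consist of copies of $c'$ if $xRy$, and of copies of $c$ otherwise. Take one copy if $x=y$, and $r+1$ copies if $x\neq y$. Then $A_y=\{f,f',e_y\}$, and the union at $y$ is $\{1\}$. If $xRy$, then $\FN_x(y)=c^{[r]}$ passes. Otherwise $\FN_x(y)$ has more than $r$ members and fails.\End

\subsection{Relations of the type $m$}

For a multiset $h$ and a level $\lambda$, put $w(h,\lambda)=\sum_{v\in h,\,v\leqslant\lambda}(v-b)$. In type $m$,
\begin{equation}\label{mean}
\bigcap_{e\in S}h_e\text{ passes}\iff\sum_{e\in S}w(h_e,\lambda)\geqslant0,\quad\text{where }\lambda=\min_{e\in S}h_e^+ .
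\end{equation}
Thus one parameter carries a different weight at each level. We use this to let about $\sqrt N$ parameters carry about $N/2$ freely chosen weights at every object.

\begin{pro}\label{weights} Let $b<\lambda_1<\dots<\lambda_j\leqslant1$, and let $W_1<\dots<W_j$ be real numbers. For every sufficiently large $K$ there is a hesitant fuzzy number $h$ with $h^+=\lambda_j$ and $0\leqslant w(h,\lambda_i)-KW_i<1$ for all $i$.
\end{pro}

\Proof Suppose $K(W_{i+1}-W_i)\geqslant1$ for all $i<j$. Since $b>0$, we can start with so many zeros that the sum of the terms $v-b$ is below $KW_1$. For $i=1,\dots,j$ in turn, add copies of $\lambda_i$ until this sum first becomes at least $KW_i$. Each copy adds $\lambda_i-b\in(0,1)$, so the excess is less than $1$. Consequently every level is used at least once.\End

\begin{pro}\label{blocks} Let $R$ be a relation on $U$, let $q\geqslant2$, and partition $U$ into blocks $U_1,\dots,U_{q-1}$, possibly empty. Assign to each $x\in U_i$ a vector $v_x\in\{-1,1\}^{\{i+1,\dots,q\}}$. Suppose that for every $i$ and every $y\in U$ there is a real vector $u$ such that, for $x\in U_i$,
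\begin{equation}\label{sep}
\langle u,v_x\rangle>0\ \text{ if }xRy,\qquad \langle u,v_x\rangle<0\ \text{ otherwise}.
\end{equation}
Then $R$ is the relation of an $m$-space with $q+\lceil\log_2(2q+1)\rceil+1$ parameters.
\end{pro}

\Proof \emph{The parameters.} Let $A$ consist of main parameters $1,\dots,q$, counters $f_j$ for $0\leqslant j<\lceil\log_2(2q+1)\rceil$, and one further parameter $*$. Put $\omega_e=1$ for main $e$, and $\omega_{f_j}=2^j$. For $x\in U_i$, let $S_x$ consist of $i$, $*$, the main parameters $e>i$ with $v_x(e)=1$, and counters chosen so that
\begin{equation}\label{berger}
\sum_{e\in S_x-\{i,*\}}\omega_e=q+i .
\end{equation}
This is possible because the counters have to contribute an integer between $0$ and $2q$. They play the role of the check digits of a Berger code \cite{Ber}.

Fix $y\in U$. We define all $F(e)(y)$ so that $A_y=S_y$, the union at $y$ passes, and $\bigcap_{e\in S_x}F(e)(y)$ passes exactly when $xRy$. Doing this for every $y$ proves the proposition.

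\emph{The weights.} For each $i<q$ choose $u_i$ satisfying \eqref{sep}, scaled so that $\sum_e|u_i(e)|<1/4$. Let $u_q=0$, and put $u_i(e)=0$ for counters $e$. Let $\varepsilon_e=1$ if $e\in S_y$, and $\varepsilon_e=-1$ otherwise. Put $J(e)=e$ for main $e$, $J(e)=q+1$ for counters, and $J(*)=q$. For $1\leqslant i\leqslant J(e)$ define
\[
W(e,i)=\begin{cases}
-\omega_e(4q-i)+2u_i(e), & e\neq*,\ i<J(e),\\
\varepsilon_e, & e\neq*,\ i=J(e),\\
(q+i)(4q-i)-\varepsilon_i-\sum_{j=i+1}^qu_i(j), & e=*.
\end{cases}
\]
Each sequence $W(e,\cdot)$ is strictly increasing. Indeed, in the first line the increment is greater than $\omega_e-1\geqslant0$, and all values are below $-3q+1/2<-1\leqslant\varepsilon_e$. In the third line, the product increases by $3q-2i-1\geqslant3$ from $i$ to $i+1\leqslant q$, while the remaining terms change by less than $5/2$. By \eqref{berger}, for $x\in U_i$,
\begin{equation}\label{cancel}
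\sum_{e\in S_x}W(e,i)=2\sum_{j:\,v_x(j)=1}u_i(j)-\sum_{j=i+1}^qu_i(j)=\langle u_i,v_x\rangle .
\end{equation}

\emph{The membership degrees.} Fix levels $b<\lambda_1<\dots<\lambda_{q+1}=1$. Take $K\geqslant1$ so large that Proposition \ref{weights} applies to every sequence $W(e,\cdot)$, and that $K|\langle u_i,v_x\rangle|>|A|$ for all $i$ and $x\in U_i$. We obtain numbers $F(e)(y)$ with maximum $\lambda_{J(e)}$ and
\begin{equation}\label{round}
0\leqslant w(F(e)(y),\lambda_i)-KW(e,i)<1\qquad(i\leqslant J(e)).
\end{equation}
Next append ones to $F(*)(y)$. This leaves \eqref{round} unchanged, because $\lambda_q<1$, and its only effect on the union at $y$ is to add the same ones. With sufficiently many ones, both $F(*)(y)$ and the union pass.

For $e\neq*$, \eqref{round} with $i=J(e)$ shows that $F(e)(y)$ passes exactly when $\varepsilon_e=1$. Hence $A_y=S_y$. For $x\in U_i$, the least maximum of the $F(e)(y)$ with $e\in S_x$ is $\lambda_i$. By \eqref{cancel} and \eqref{round}, the sum in \eqref{mean} differs from $K\langle u_i,v_x\rangle$ by less than $|A|$. It is therefore positive if $xRy$, and negative otherwise.\End

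\begin{pro}\label{mupper} Every binary relation on $U$ is the relation of an $m$-space. As $N\to\infty$, $\sqrt N+O(N^{1/4}\sqrt{\ln N})$ parameters suffice, with an absolute implied constant.
\end{pro}

\Proof For the first statement, apply Proposition \ref{blocks} with $q=N+1$, $U_1=U$ and linearly independent vectors $v_x\in\{-1,1\}^N$.

Now let $N$ be large. Put $D=\lceil2N^{1/4}\sqrt{\ln N}\rceil$ and $q=\lceil\sqrt N\rceil+2D+1$, so that $q\leqslant2\sqrt N$. Since
\[
\sum_{i=1}^{q-2D-1}2(q-i-2D)=(q-2D)(q-2D-1)\geqslant N,
\]
we can partition $U$ so that every nonempty block satisfies $|U_i|\leqslant2(q-i-2D)$. Choose the $v_x$ independently and uniformly. By Proposition \ref{random} with $d=q-i$, the system \eqref{sep} is unsolvable for a given pair $(i,y)$ with probability at most
\[
\exp(-D^2/q)+N2^{-D}\leqslant N^{-2}+N2^{-D}.
\]
There are at most $2N^{3/2}$ pairs, so the sum of these probabilities tends to $0$. Hence some choice of the vectors satisfies the hypothesis of Proposition \ref{blocks}.\End

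\subsection{Lower bounds on the number of parameters}

We now count the relations of spaces with at most $k$ parameters. Counting sign vectors for such a purpose follows Alon, Frankl and R\"odl \cite{AFR}. The counts do not use the condition on unions. We may therefore add parameters with the constant value $\{0\}$, which lie in no $A_x$, and assume $A=\{1,\dots,k\}$. There are at most $2^{kN}$ families $(A_x)_{x\in U}$. If, for each fixed family, every \emph{column} $\{x:xR_Ty\}$ has at most $\Gamma$ possible values, then there are at most $(2^k\Gamma)^N$ relations.

\begin{pro}\label{mlower} Let $N\geqslant4$. If every relation on $U$ is the relation of an $m$-space with at most $k$ parameters, then $k\geqslant\sqrt N-N^{1/4}\sqrt{2\ln N}-1$.
\end{pro}

\Proof Put $d=k(k+1)/2$. If $2d\geqslant N$, then $k+1>\sqrt N$ and we are done. So assume $2d<N$, which gives $k<\sqrt N$.

Fix the family $(A_x)$ and an object $y$. Choose a linear order $\preceq$ of $A$ along which the maxima $F(e)(y)^+$ do not decrease. Index the coordinates of $\mathbb R^d$ by the pairs $(e,f)$ with $f\preceq e$. Let $z_x(e,f)=1$ if $e\in A_x$ and $f$ is the first element of $A_x$, and let $z_x(e,f)=0$ otherwise. The vectors $z_x$ depend only on the family and the order.

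Put $u(e,f)=w(F(e)(y),F(f)(y)^+)$. By \eqref{mean}, $xR_Ty$ holds exactly when $\langle u,z_x\rangle\geqslant0$. Adding a small positive constant to all coordinates of $u$ makes the nonnegative products positive and keeps the others negative. Thus the column corresponds to a sign vector realized by the $z_x$. By Proposition \ref{free} and \eqref{hoe}, we can take
\[
\Gamma=k!\,2^N\exp\big(-(N-2d)^2/(2N)\big).
\]
Since all $2^{N^2}$ relations occur, $2^k\Gamma\geqslant2^N$. Hence
\[
(N-2d)^2\leqslant2N\ln(2^kk!)\leqslant2Nk\ln(2k)\leqslant2N^{3/2}\ln N .
\]
It follows that $(k+1)\sqrt N\geqslant2d\geqslant N-N^{3/4}\sqrt{2\ln N}$.\End

\begin{pro}\label{stlower} Let $\tau\in\{s,t\}$. If every reflexive relation on $U$ is the relation of a $\tau$-space with at most $k$ parameters, then $k\geqslant\eta_rN$, where $\eta_r>0$ depends only on $r$.
\end{pro}

\Proof We may assume $N\geqslant(r+2)k$. Say that $h$ satisfies the \emph{test} $(\gamma,j)$ if at least $j$ of its members are at least $\gamma$. Whether $h$ passes is determined by the $2r+1$ tests $(0,1),\dots,(0,r+1)$ and $(b_1,1),\dots,(b_r,r)$.

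Fix the family $(A_x)$, an object $y$ and one of these tests $(\gamma,j)$. Introduce variables $z_{e,1},\dots,z_{e,j},\zeta_e$ for $e\in A$. Let $E_{x,i}$ be the $i$th elementary symmetric polynomial in the $j|A_x|$ variables $z_{e,l}$ with $e\in A_x$, where $E_{x,0}=1$. Put
\[
P_x=E_{x,j}-E_{x,j-1}\sum_{e\in A_x}\zeta_e .
\]
These polynomials depend only on the family and on $j$. They have degree at most $r+1$ and at most $(r+2)k$ variables. We show that the outcomes of the test on the numbers $\FN_x(y)$, $x\in U$, form one of their sign vectors.

Let $\alpha_{e,1},\dots,\alpha_{e,j}$ be the $j$ smallest members of $F(e)(y)$ that are at least $\gamma$, with missing members replaced by $2$. Let $\alpha_x$ be the $j$th smallest of the $\alpha_{e,l}$ with $e\in A_x$, and let $M_x=\min_{e\in A_x}F(e)(y)^+$. Then $\FN_x(y)$ satisfies the test exactly when $\alpha_x\leqslant M_x$. Choose $\delta>0$ smaller than every positive difference $\alpha_x-M_x$, and substitute
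\[
z_{e,l}=K^{-\alpha_{e,l}},\qquad \zeta_e=K^{-F(e)(y)^+-\delta}.
\]
As $K\to\infty$, each $E_{x,i}$ has the order of its largest monomial. So $E_{x,j}/E_{x,j-1}$ has order $K^{-\alpha_x}$, while $\sum_{e\in A_x}\zeta_e$ has order $K^{-M_x-\delta}$. For large $K$ we obtain $P_x>0$ if $\alpha_x\leqslant M_x$, and $P_x<0$ otherwise.

By Theorem \ref{warren}, with unused variables added if necessary, each test has at most $(11N/k)^{(r+2)k}$ outcome vectors. Thus we can take $\Gamma=(11N/k)^{(2r+1)(r+2)k}$. There are $2^{N(N-1)}$ reflexive relations, so $2^k\Gamma\geqslant2^{N-1}$. This gives
\[
N/k\leqslant2+(2r+1)(r+2)\log_2(11N/k),
\]
which bounds $N/k$ in terms of $r$.\End

\section{Equivalent hesitant fuzzy soft $\beta$-covering approximation spaces}

\subsection{Conditions for equivalence}

The approximations of hesitant fuzzy sets do not quite determine the neighborhoods $\FN_x$. The only information lost is how repeated zeros are distributed among the objects.

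\begin{thm}\label{criterion} Let $T$ and $T'$ be spaces over $U$, not necessarily of the same type.

(1) They are equivalent if and only if $R_T=R_{T'}$.

(2) They are hesitantly equivalent if and only if the following conditions hold for all $x,y\in U$:

\quad(i) $\mu(\FN_x(y),v)=\mu(\FN'_x(y),v)$ for all $v>0$;

\quad(ii) $0\in\FN_x(y)$ if and only if $0\in\FN'_x(y)$;

\quad(iii) $\sum_{z\in U}\mu(\FN_x(z),0)=\sum_{z\in U}\mu(\FN'_x(z),0)$.
\end{thm}

\Proof (1) Sufficiency is the argument of \cite[Theorem 4.18]{Lu}: both operators are defined from the sets $\CN_x$ alone. Necessity follows from $\CN_+(\{y\})=\{x:xR_Ty\}$.

(2) By duality it suffices to consider upper approximations. Fix $x$, and write $h_y=\FN_x(y)$ and $Z=\sum_y\mu(h_y,0)$.

The data in (i) and (ii) determine $h_y^-$ and $h_y^+$. For any $X\in HF(U)$, they therefore determine the minimum and the positive members of $G_y=h_y\cap X(y)$, and hence the positive members of $\bigcup_yG_y$. The multiplicity of $0$ in this union is $Z+\sum_y\mu(X(y),0)$ if all $G_y^-$ vanish, and is zero otherwise. This proves sufficiency.

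For necessity, let $X_y(y)=\{1\}$ and $X_y(z)=\{0\}$ for $z\neq y$, and put $H_y=\FN_+(X_y)(x)$. For $z\neq y$, the term $h_z\cap\{0\}$ consists of $\mu(h_z,0)+1$ zeros. The term $h_y\cap\{1\}$ is $h_y$, with one extra copy of $1$ if $1\in h_y$. The union keeps the members that are at least $h_y^-$. Hence
\[
\mu(h_y,v)=\mu(H_y,v)\quad(0<v<1),\qquad \mu(h_y,1)=\max\{\mu(H_y,1)-1,0\},
\]
and $0\in h_y$ exactly when $0\in H_y$. If some $H_y$ contains $0$, then $Z=\mu(H_y,0)-(N-1)$. If none does, then $Z=0$. So the operator determines all the data in (i)--(iii).\End

\begin{pro} For $\tau\neq m$, two hesitantly equivalent $\tau$-spaces are equivalent.
\end{pro}

\Proof By Theorem \ref{criterion}, it suffices to show that changing a positive multiplicity of $0$ into another positive multiplicity does not affect whether $h$ passes. In the types $p,a,n$, only $h^-$ and $h^+$ matter. In type $s$, a number containing $0$ fails. In type $t$, a number containing $0$ passes exactly when it has at least $r$ positive members and its $i$th largest member is at least $b_i$ for all $i\leqslant r$.\End

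\begin{exam} Type $m$ is a real exception. Let $U=\{x,y\}$, $\beta=\{0.5\}$ and
\[
F(e_1)=\tfrac{1,1,0,0}{x}+\tfrac{1,1,0,0}{y},\quad
F(e_2)=\tfrac{1,1,0}{x}+\tfrac{1,1,0,0,0}{y},\quad
F(e_3)=\tfrac{1,1,0,0,0}{x}+\tfrac{1,1,0}{y}.
\]
Both $\{e_1\}$ and $\{e_2,e_3\}$ define $m$-spaces. In the first, $\FN_x=\FN_y=F(e_1)$. In the second, $\FN_x=F(e_2)$ and $\FN_y=F(e_3)$. By Theorem \ref{criterion} (2), the spaces are hesitantly equivalent. Yet the relation of the first is $U\times U$, and that of the second is the identity.
\end{exam}

\subsection{Equivalence classes and their smallest representatives}

\begin{defn} Let $\kappa_\tau(N)$ be the least $k$ such that every $\tau$-space $(U,F,A)_\beta$ with $|U|=N$ is equivalent to some $\tau$-space $(U,F',A')_\beta$ with $|A'|\leqslant k$. Define $\widetilde\kappa_\tau(N)$ in the same way for hesitant equivalence, with the value $\infty$ if no such $k$ exists.
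\end{defn}

These quantities count parameters only. The lengths of the numbers $F'(e)(x)$ are not restricted.

\begin{thm}\label{main} The map $T\mapsto R_T$ induces a bijection from the equivalence classes of $\tau$-spaces over $U$ onto the preorders on $U$ if $\tau\in\{p,a,n\}$, onto the reflexive relations if $\tau=t$, and onto all binary relations if $\tau\in\{m,s\}$. Moreover, the following statements hold.

(1) $\kappa_p(N)=\kappa_a(N)=\kappa_n(N)=N$.

(2) $\eta_rN\leqslant\kappa_t(N)\leqslant N+1$ and $\eta_rN\leqslant\kappa_s(N)\leqslant N+2$, where $\eta_r>0$ depends only on $r=|\beta|$.

(3) $\kappa_m(N)=\sqrt N+O(N^{1/4}\sqrt{\ln N})$ as $N\to\infty$, uniformly in $\beta$.
\end{thm}

\Proof The induced map is well defined and injective by Theorem \ref{criterion} (1). Its range is given by Propositions \ref{nec}, \ref{real} and \ref{mupper}.

(1) The upper bound is Proposition \ref{real} (1). If $R_T$ is a linear order, then by Proposition \ref{nec} (1) the sets $A_x$ form a strictly increasing chain of $N$ nonempty sets. Hence $|A|\geqslant N$.

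(2) This follows from Proposition \ref{real} (2), (3) and Proposition \ref{stlower}.

(3) This follows from Propositions \ref{mupper} and \ref{mlower}.\End

Consequently, a law for the approximations of object sets holds in all $\tau$-spaces if and only if it holds for all relations of the corresponding class. In particular, the identities $\CN_-(\emptyset)=\emptyset$ and $\CN_+(U)=U$, listed for the types $m$ and $s$ in \cite[Propositions 4.14 and 4.15]{Lu}, need the extra hypothesis that every $\CN_x$ is nonempty.

\begin{exam} Let $U=\{x\}$ and $\beta=\{0.5,0.5\}$. Two parameters with the values $\{0.9,0.1\}$ and $\{0.5\}$ form an $m$-space with $\FN_x(x)=\{0.5,0.1\}$. Three parameters with the values $\{0.6,0.6\}$, $\{0.7,0.6\}$ and $\{0.8\}$ form an $s$-space with $\FN_x(x)=0.6^{[3]}$. In both spaces $\CN_x=\emptyset$, so $\CN_-(\emptyset)=U$ and $\CN_+(U)=\emptyset$.
\end{exam}

Preserving the approximations of hesitant fuzzy sets requires many more parameters.

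\begin{thm}\label{hsize} The following statements hold for $N\geqslant2$.

(1) $2^{N-1}\leqslant\widetilde\kappa_\tau(N)\leqslant2^N-1$ for $\tau\in\{p,a,n\}$, and $2^{N-1}\leqslant\widetilde\kappa_m(N)\leqslant3\cdot2^N$.

(2) $\widetilde\kappa_s(N)=\widetilde\kappa_t(N)=\infty$.
\end{thm}

\Proof By Theorem \ref{criterion} (2), an entry $\FN_x(y)$ without zeros is the same in all hesitantly equivalent spaces. Fix $o\in U$, and call $\{x:e\in A_x\}$ the \emph{cut} of the parameter $e$.

(1) For the upper bounds, group the parameters by their cuts. In the types $p,a,n$, discard the group with the empty cut and replace every other group by its intersection. The new parameter has the same cut, so the neighborhoods are unchanged. In these types a union passes as soon as one of its terms passes, so the result is a space.

In type $m$, consider a group with more than three parameters. At each $y$, keep two of its numbers $F(e)(y)$, including one with the least maximum and one with the greatest minimum. Replace the others by their multiset sum, and assign the three resulting numbers to three new parameters. The total multiset sum, the least maximum and the greatest minimum are unchanged, and hence so are the intersection and the union of the group. The cut is also unchanged, since in type $m$ a sum of passing numbers passes and a sum of failing numbers fails. At most $3\cdot2^N$ parameters remain.

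For the lower bound, take a parameter $e_C$ for each set $C\sqsubseteq U$ containing $o$, and distinct values $v_C\in(\beta^+,1)$. Put $F(e_C)(o)=\{1,v_C\}$. For $y\neq o$, put $F(e_C)(y)=\{1\}$ if $y\in C$, and $\{0\}$ otherwise. This is a space in each of the four types. The cut of $e_C$ is $C$, and
\[
\FN_x(o)=\biguplus_{C:\ o,x\in C}\{1,v_C\}.
\]
Let $T'$ be a hesitantly equivalent $\tau$-space. The maximum of $\FN'_x(o)=\FN_x(o)$ is $1$, so the intersection deletes nothing, and $\FN_x(o)=\biguplus_{e\in A'_x}F'(e)(o)$. All members exceed $\beta^+$, so every summand passes. Thus $A'_x\sqsubseteq A'_o$.

The value $v_C$ occurs once in $\FN_o(o)$, so it lies in $F'(f_C)(o)$ for a unique $f_C\in A'_o$. Now $f_C\in A'_x$ holds exactly when $v_C\in\FN_x(o)$, that is, when $x\in C$. The parameters $f_C$ therefore have distinct cuts, and $|A'|\geqslant2^{N-1}$.

(2) Let $L$ be any positive integer. In type $s$, take $L$ parameters with the constant value $\{c\}$ and one with the constant value $\{1\}$. This is a space with $\FN_o(o)=c^{[L]}$. A passing number has at most $r$ members, so every hesitantly equivalent $s$-space has $|A'_o|\geqslant L/r$.

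In type $t$, take one parameter with the constant value $c^{[r+1]}$, and $L$ parameters with the value $\{c\}$ at $o$ and $c^{[r+1]}$ elsewhere. This is a space with $\FN_o(o)=c^{[r+1]}$ and $\FN_x(o)=c^{[L+r+1]}$ for $x\neq o$. In a hesitantly equivalent $t$-space, the parameters of $A'_o$ together have exactly $r+1$ copies of $c$ at $o$. Any other parameter fails at $o$ and so has at most $r$ copies of $c$ there. Hence $|A'|\geqslant L/r$.\End

\subsection{Equivalent subsets of the parameters}

We return to the setting of \cite[Theorem 4.18]{Lu}, where $F$ is fixed and only the parameter set changes.

\begin{defn} Let $T=(U,F,A)_\beta$ be a $\tau$-space. A set $B\sqsubseteq A$ is \emph{sufficient} if $(U,F,B)_\beta$ is a $\tau$-space equivalent to $T$.
\end{defn}

In the next theorem $\beta$ is rational, and the input is the table of $F$, with all rational membership degrees listed one by one. Part (1) is the discernibility method of Skowron and Rauszer \cite{SR}. Zhao et al.\ \cite{ZLWY} stressed that the construction of reducts depends on monotonicity. Part (2) shows how strongly monotonicity fails in the remaining types. Its padding step is a standard device, used for example by Irving \cite{Irv}.

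\begin{thm}\label{complexity} The following statements hold.

(1) Let $\tau\in\{p,a,n\}$. A proper sufficient subset exists if and only if $A-\{e\}$ is sufficient for some $e\in A$, and this is decidable in polynomial time. A sufficient set of at most $1+2\ln N$ times the minimum size can be found in polynomial time.

(2) Let $\tau\in\{m,s,t\}$. Deciding whether a proper sufficient subset exists is NP-complete, even for spaces in which no set $A-\{e\}$ is sufficient. For every fixed $\epsilon\in(0,1)$, it is NP-hard to find a sufficient set of at most $|A|^{1-\epsilon}$ times the minimum size.
\end{thm}

\Proof (1) We have $B_x=B\sqcap A_x$, and in these types the union at $x$ passes whenever $B_x\neq\emptyset$. By Proposition \ref{nec} (1) and Theorem \ref{criterion} (1), $B$ is sufficient exactly when it meets every $A_x$ and every nonempty $A_x-A_y$. Supersets of sufficient sets are thus sufficient. There are at most $N^2$ sets to meet, so the greedy set cover algorithm \cite{Joh} has ratio at most $1+\ln N^2$.

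(2) The problem is in NP, since one can check in polynomial time that $B$ defines a space and compare the two relations. We reduce from 3-SAT.

\emph{Rules.} Let $\Phi$ be a formula with $g\geqslant2$ variables. Let $V$ consist of its $2g$ literals and $D\geqslant0$ padding symbols. Put $A=V\sqcup Z$, where $Z=\{e_0,\dots,e_4\}$ consists of five new parameters. A \emph{rule} is one of the following pairs $(Q,P)$:
\[
(\{e_3,e_4\},C)\ \text{ for a clause }C,\qquad
(\{\xi,\neg\xi\},\{v\})\ \text{ for a variable }\xi\text{ and }v\in V-\{\xi,\neg\xi\}.
\]
A set $B$ \emph{violates} $(Q,P)$ if $Q\sqsubseteq B$ and $P\sqcap B=\emptyset$. The set $A$ violates no rule. We construct a space whose sufficient sets are exactly the sets that contain $Z$ and violate no rule.

\emph{The table.} Let $\top=1^{[r+1]}$ in type $t$, and $\top=\{1\}$ in the types $m$ and $s$. For each $e\in Z$ take an object $z_e$ with $F(e)(z_e)=\top$ and $F(f)(z_e)=\{0\}$ for $f\neq e$. Then $A_{z_e}=\{e\}$, so every sufficient set contains $Z$. From now on let $Z\sqsubseteq B\sqsubseteq A$. For each rule $(Q,P)$ take an object $y$ with $F(e_0)(y)=\top$, and define its other entries as follows.

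In the types $s$ and $t$, put $F(e)(y)=\lambda_e^{[r]}$ for $e\neq e_0$, with levels $\lambda_e$ taken from $|A|$ equally spaced rational points of $(\beta^+,1)$. The members of $P$ receive the lowest levels, the two members of $Q$ share the next level, and there are no other ties. Then $\bigcap_{e\in B}F(e)(y)$ consists of $2r$ copies of one level if $B$ violates the rule, and of $r$ copies otherwise. So violation is equivalent to failing in type $s$, and to passing in type $t$. We have $A_y=A$ in type $s$ and $A_y=\{e_0\}$ in type $t$. In type $t$ only, add an object $o$ with $F(e)(o)=\top$ for all $e$, so that $A_o=A$.

In type $m$, fix positive integers $j$ and $L$ with $\lambda=b+b/(2j+1)<1$ and $L/(L+1)\geqslant b$. Put $F(e_1)(y)=\{0\}\uplus1^{[L]}$ and $F(e_2)(y)=\{\lambda\}$. Put $F(e)(y)=\lambda^{[j]}$ for $e\in Q$, $F(e)(y)=\{b\}$ for $e\in P$, and $F(e)(y)=\{1\}$ for all remaining $e$. Then $A_y=A$. If $B$ meets $P$, the intersection over $B$ consists of one zero and copies of $b$, and it fails. Otherwise the sum in \eqref{mean} is
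\[
-b+\big(1+j\,|Q\sqcap B|\big)\frac{b}{2j+1},
\]
which is nonnegative exactly when $Q\sqsubseteq B$. So violation is equivalent to passing.

\emph{Sufficient sets.} At every object, the union over $B$ is $\{1\}$ in type $s$, and is a multiset of ones containing $\top$ in the types $m$ and $t$. Each $A_x$ is either $A$ or a one-element subset of $Z$. Hence $B$ defines a space, and the objects with $|A_x|=1$ keep their neighborhoods.

Objects with $A_x=A$ exist in each type, and their new neighborhood is $\bigcap_{e\in B}F(e)$. Whatever $B$ is, this set fails at each $z_e$, where it consists of zeros, and in type $t$ it passes at $o$. At the object of a rule, its outcome agrees with the outcome for $A$ exactly when $B$ does not violate that rule. By Theorem \ref{criterion} (1), the sufficient sets are as required.

\emph{The reduction.} A sufficient set containing both $\xi$ and $\neg\xi$ equals $A$. So a proper sufficient set contains no complementary pair and meets every clause. It therefore omits at least $g\geqslant2$ parameters and yields a satisfying assignment. Conversely, $Z$ together with the true literals of a satisfying assignment is a sufficient set of size $g+5<|A|$. Taking $D=0$ proves the first statement.

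Now take $D=(g+5)^{\lceil1/\epsilon\rceil}$. The table still has polynomial size, and $(g+5)|A|^{1-\epsilon}<|A|$. An algorithm with ratio $|A|^{1-\epsilon}$ would return a proper subset of $A$ exactly when $\Phi$ is satisfiable.\End

In the types $m,s,t$, therefore, deleting reducible parameters one at a time can stop at the full set $A$ although fewer than $|A|^\epsilon$ parameters suffice.

\section{Conclusion}

Starting from the sufficient condition of Lu \cite{Lu}, this article characterizes both kinds of equivalence of finite hesitant fuzzy soft $\beta$-covering approximation spaces. It classifies the spaces by their approximations of object sets, determines the order of growth of the number of parameters needed, and settles the complexity of parameter reduction in all six types. Thresholds containing $0$ or $1$ are not treated, and the leading constants of $\kappa_s$, $\kappa_t$ and the finite $\widetilde\kappa_\tau$ remain open.

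\begin{thebibliography}{99}

\bibitem{AFR} N.~Alon, P.~Frankl, and V.~R\"odl. Geometrical realization of set systems and probabilistic communication complexity. In {\em 26th Annual Symposium on Foundations of Computer Science}, pages 277--280, 1985.

\bibitem{Ber} J.~M. Berger. A note on error detection codes for asymmetric channels. {\em Information and Control}, 4:68--73, 1961.

\bibitem{Cov} T.~M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. {\em IEEE Transactions on Electronic Computers}, 14:326--334, 1965.

\bibitem{FQYH} C.~Fu, K.~Qin, L.~Yang, and Q.~Hu. Hesitant fuzzy $\beta$-covering $(T,I)$ rough set models: An application to multi-attribute decision-making. {\em Journal of Intelligent \& Fuzzy Systems}, 2023. doi:10.3233/JIFS-223842.

\bibitem{Fur} Z.~F\"uredi. Random polytopes in the $d$-dimensional cube. {\em Discrete \& Computational Geometry}, 1:315--319, 1986.

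\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. {\em Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{Irv} R.~W. Irving. On approximating the minimum independent dominating set. {\em Information Processing Letters}, 37:197--200, 1991.

\bibitem{Joh} D.~S. Johnson. Approximation algorithms for combinatorial problems. {\em Journal of Computer and System Sciences}, 9:256--278, 1974.

\bibitem{LYQ} W.~Li, B.~Yang, and J.~Qiao. On three types of $L$-fuzzy $\beta$-covering-based rough sets. {\em arXiv preprint arXiv:2206.11025}, 2022.

\bibitem{Lu} S.~Lu. Foundational propositions of hesitant fuzzy soft $\beta$-covering approximation spaces. {\em arXiv preprint arXiv:2403.05290}, 2024.

\bibitem{LX} S.~Lu, Z.~Xu, Z.~Fu, L.~Cheng, and T.~Yang. Foundational theories of hesitant fuzzy sets and families of hesitant fuzzy sets. {\em arXiv preprint arXiv:2311.04256}, 2023.

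\bibitem{Ma} L.~Ma. Two fuzzy covering rough set models and their generalizations over fuzzy lattices. {\em Fuzzy Sets and Systems}, 294:1--17, 2016.

\bibitem{Odl} A.~M. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. {\em Journal of Combinatorial Theory, Series A}, 47:124--133, 1988.

\bibitem{Pawlak} Z.~Pawlak. Rough sets. {\em International Journal of Computer and Information Sciences}, 11:341--356, 1982.

\bibitem{SR} A.~Skowron and C.~Rauszer. The discernibility matrices and functions in information systems. In {\em Intelligent Decision Support}, pages 331--362. Kluwer, 1992.

\bibitem{Torra} V.~Torra. Hesitant fuzzy sets. {\em International Journal of Intelligent Systems}, 25:529--539, 2010.

\bibitem{War} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. {\em Transactions of the American Mathematical Society}, 133:167--178, 1968.

\bibitem{Wen} J.~G. Wendel. A problem in geometric probability. {\em Mathematica Scandinavica}, 11:109--111, 1962.

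\bibitem{YH} B.~Yang and B.~Q. Hu. On some types of fuzzy covering-based rough sets. {\em Fuzzy Sets and Systems}, 312:36--65, 2017.

\bibitem{Yao} Y.~Y. Yao. Constructive and algebraic methods of the theory of rough sets. {\em Information Sciences}, 109:21--47, 1998.

\bibitem{Zas} T.~Zaslavsky. Facing up to arrangements: Face-count formulas for partitions of space by hyperplanes. {\em Memoirs of the American Mathematical Society}, 154, 1975.

\bibitem{ZZA} L.~Zhang, J.~Zhan, and J.~C.~R. Alcantud. Novel classes of fuzzy soft $\beta$-coverings-based fuzzy rough sets with applications to multi-criteria fuzzy group decision making. {\em Soft Computing}, 23:5327--5351, 2019.

\bibitem{ZLWY} Y.~Zhao, F.~Luo, S.~K.~M. Wong, and Y.~Y. Yao. A general definition of an attribute reduct. In {\em Rough Sets and Knowledge Technology}, pages 101--108. Springer, 2007.

\bibitem{ZL} J.-J. Zhou and X.-Y. Li. Hesitant fuzzy $\beta$ covering rough sets and applications in multi-attribute decision making. {\em Journal of Intelligent \& Fuzzy Systems}, 2021. doi:10.3233/JIFS-190959.

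\bibitem{ZW} W.~Zhu and F.-Y. Wang. Reduction and axiomization of covering generalized rough sets. {\em Information Sciences}, 152:217--230, 2003.

\end{thebibliography}

\end{document}
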